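# A Rigidity Theorem for Distribution Mapping in Counterfactually Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential distribution mapping makes reinforcement learning counterfactually fair by matching conditional quantiles across sensitive groups. It replaces the usual additive noise assumption by rank invariance: each component of the next state increases strictly in a scalar noise variable. In applications, however, the state keeps evolving between recordings. We determine when rank invariance can then hold, under continuity, full-support and injectivity conditions and with no restriction on the form of the unrecorded noise. If a scalar transition has even one unrecorded intermediate state, its noise must be additive after a change of scale. If the transition consists of identical substeps, it must be a linear autoregression on that scale, with a coefficient shared by all groups. For vector states, the only further solutions replace addition by the product of an explicit solvable Lie group, and the resulting autoregressions have no stationary distribution. Finally, for scalar diffusions recorded at interval $\Delta$, we find to first order in $\Delta$ the unfairness that no decision rule can avoid, and show that a step of quantile matching attains it.

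## 1 Introduction

Reinforcement learning (RL) is increasingly used to allocate care, which raises the concern that a patient's treatment may depend on a sensitive attribute. Counterfactual fairness (CF) asks that a decision stay the same had the attribute been different [1]. Wang et al. [2] extended CF to RL and achieved it under additive noise, by learning a policy on the vector of all counterfactual states. Zhang et al. [3] weakened additivity to strict monotonicity in a scalar noise variable, which we call *rank invariance*. They recover the counterfactual states by sequential marginal distribution mapping (SMDM).

Both papers are motivated by the PowerED study [4], in which pain scores are recorded weekly. Pain does not change only once a week. Early disturbances alter the midweek state, and later disturbances act on that state. Zhang et al. observe that their model remains plausible when several sources of noise can be summarized by one scalar [3, Appendix D]. This paper asks when that is possible for noise spread over time. *Which dynamics can be rank invariant from one recording to the next, and what happens to fairness under all other dynamics?*

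**Related work.** Monotone mechanisms are known to identify counterfactuals [5, 6], and quantile matching was used for single-stage CF by Chen et al. [7]. Dance and Bloem-Reddy [8] model counterfactuals through transformation groups, and Braun et al. [9] use an auxiliary covariate to test classes of counterfactual maps. These works treat the causal step as given. In causal discovery, subsampling is known to distort causal relations [10], and nonlinear additive noise models are not closed under composition [11]. We know of no characterization of the mechanisms for which rank invariance survives composition.

The closest mathematical antecedent is the generalized associativity equation [12, 13]. Its quasigroup solutions are equivalent to a group operation, and its continuous, strictly monotone scalar solutions are equivalent to addition. This gives Theorem 1 below when the state and both noises are scalar and all maps are monotone, and our construction of a group follows the same idea. We allow arbitrary noise and any state dimension, assume invariance only locally, and determine which groups occur. Lie groups play a related role in superposition rules for stochastic differential equations (SDEs) [14].

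Backhoff-Veraguas et al. [15] show that driving two scalar SDEs by one Brownian motion is the continuous-time counterpart of sequential quantile matching. The Brownian bridge area behind Theorem 4 is familiar from lower bounds for approximating SDEs [16, 17]. Those bounds concern moments of an approximation error, whereas ours concerns arbitrary pairs of decisions.

**Contributions.** First, we classify the rank invariant mechanisms that have an intermediate state (Theorem 1) and those made of identical substeps (Theorem 2). Second, we show that for scalar states, exactness of SMDM forces linear dynamics except where single-stage quantile matching is already exact (Theorem 3). Third, we compute the smallest unfairness available to any method that observes a diffusion at discrete times (Theorem 4). All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Data Generating Process and Notation

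States lie in $\mathbb R^M$. Any product of open intervals reduces to this case by rescaling. A *context* $c=(z,a)$ consists of a sensitive attribute and an action, and ranges over a finite set $\mathcal C$. This set may contain all such pairs, or only those with one fixed action.

A *mechanism* $\Phi$ consists of a noise variable $W$, with full support on a separable metric space $\Omega$, and maps $\Phi^c_w:\mathbb R^M\to\mathbb R^M$ for $c\in\mathcal C$ and $w\in\Omega$. From state $s$, the next state is $\Phi^c_W(s)$. Counterfactuals change $(c,s)$ and keep $W$. The composition $\Psi\circ\Phi$ applies $\Phi$ and then $\Psi$, with the same context and independent noises. We write $\Phi^{\circ m}$ for the composition of $m$ copies of $\Phi$.

**Assumption 1 (Continuity and full range).** The map $(s,w)\mapsto\Phi^c_w(s)$ is continuous. For each $(c,s)$, the map $w\mapsto\Phi^c_w(s)$ is onto $\mathbb R^M$.

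**Assumption 2 (No merging).** Each map $s\mapsto\Phi^c_w(s)$ is injective.

A mechanism satisfying both is *regular*. Compositions of regular mechanisms are regular. An example is the solution map of an SDE with Lipschitz drift and nondegenerate additive noise, where $W$ is a whole Brownian path.

Let $\mathcal H$ be the group of *changes of scale*, meaning maps $x\mapsto(h_1(x_1),\dots,h_M(x_M))$ in which each $h_i$ is an increasing bijection of $\mathbb R$. Pointwise and locally uniform convergence agree on $\mathcal H$ and make it a topological group.

### 2.2 Counterfactual Fairness and Distribution Mapping

**Definition 1 (Rank invariance).** Let $I=(I_c)_{c\in\mathcal C}$ be nonempty open subsets of $\mathbb R^M$. A mechanism is *rank invariant on $I$* if there are a random vector $U$, which is a function of $W$, and functions $f_i(c,s,\cdot)$, strictly increasing on the support of $U_i$, such that
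$$\Phi^c_W(s)_i=f_i(c,s,U_i)\quad\text{almost surely, for every } i,\ c \text{ and } s\in I_c .$$
It is *globally* rank invariant if every $I_c$ is $\mathbb R^M$.

Global rank invariance of the recorded transition is the transition part of Assumption 1 in [3].

As in [2, 3], counterfactuals hold past actions fixed. Given actions $a_0,a_1,\dots$, let $S^z_t$ be the state at recording $t$ under attribute $z$. Let $Q_{c,s}$ be the vector of coordinatewise quantile functions of the next recorded state. With unlimited data, SMDM estimates $S_t^{z'}$ from the trajectory in group $z$ by
$$\hat S_{t+1}=Q_{(z',a_t),\hat S_t}\Big(Q^{-1}_{(z,a_t),S^z_t}(S^z_{t+1})\Big). \tag{1}$$
Following the CF metric of [2, 3], we measure unfairness by the probability that the decisions under $z$ and $z'$ differ.

## 3 Rank Invariance Across Time Scales

Call an $M\times M$ matrix $\Lambda$ *admissible* if no index has both a nonzero row and a nonzero column. Define
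$$(x*u)_i=x_i+e^{(\Lambda x)_i}\,u_i .$$
Admissibility gives $\Lambda(x*u)=\Lambda x+\Lambda u$, so $*$ is a group product on $\mathbb R^M$ with identity $0$. Under this product, some coordinates simply add and set the noise scale of the others. If $\Lambda=0$, which is forced when $M=1$, the product is ordinary addition.

**Theorem 1 (One unrecorded state).** *Let $\Phi$ and $\Psi$ be regular, and let $S'$ be the state reached from $s$ under $\Psi\circ\Phi$. Then $\Psi\circ\Phi$ is rank invariant on $I$ if and only if there are an admissible $\Lambda$, changes of scale $h_c\in\mathcal H$, continuous maps $\nu_c:I_c\to\mathbb R^M$, and a function $U$ of the noises alone, such that*
$$h_c(S')=\nu_c(s)*U\qquad\text{for all } c \text{ and } s\in I_c. \tag{2}$$

For scalar states, (2) reads $S'=h_c^{-1}(\nu_c(s)+U)$. A post-nonlinear model of this kind is offered in [3] as one example of rank invariance. Once the transition has an intermediate state, there are no other examples.

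The theorem also makes rank invariance refutable from recorded data. Every family of strictly increasing scalar quantile functions is compatible with an indivisible rank invariant mechanism, namely $S'=Q_{c,s}(U)$ with $U$ uniform. Under (2), by contrast, all the identifiable maps $Q^{-1}_{c,s'}\circ Q_{c,s}$ must commute.

Dynamics that are stationary between recordings are more restricted still.

**Theorem 2 (Identical substeps).** *For a regular mechanism $\Phi$, the following are equivalent.*

1. *For some $m\ge2$ and some $I$, the mechanism $\Phi^{\circ m}$ is rank invariant on $I$.*
2. *For every $m\ge1$, the mechanism $\Phi^{\circ m}$ is globally rank invariant.*
3. *There are an admissible $\Lambda$, a continuous automorphism $\alpha$ of $(\mathbb R^M,*)$, a continuous surjection $\xi:\Omega\to\mathbb R^M$, changes of scale $h_c\in\mathcal H$, and vectors $b_c$, such that for all $c,s,w$,*
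$$h_c(\Phi^c_w(s))=b_c*\alpha(h_c(s))*\xi(w). \tag{3}$$

*Suppose these hold, and either $M=1$ or the chain has a stationary distribution in at least one context. Then $\Lambda=0$, and there is one invertible matrix $B$ such that*
$$h_c(\Phi^c_w(s))=b_c+B\,h_c(s)+\xi(w). \tag{4}$$

In (4), the sensitive attribute may change the scale and the intercept, and the noise distribution is unrestricted apart from its support. The attribute cannot change how long a disturbance persists. Counterfactuals can then be computed by transferring residuals as in [2], on the scales $h_c$. The generality that SMDM adds in this setting is that those scales need not be known.

The case $\Lambda\ne0$ does occur. For $\beta\neq 0$, the mechanism
$$S_1'=s_1+W_1,\qquad S_2'=b_c+\beta s_2+e^{s_1}W_2$$
has the form (3) with $\alpha(x)=(x_1,\beta x_2)$. It is a stochastic volatility model whose log volatility is a random walk.

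**Remark 1.** Suppose that $\Phi$ satisfies Assumption 1 and that $\Phi^{\circ m}$ is globally rank invariant for some $m\ge2$. Then Assumption 2 follows from an observable condition: in each context, distinct states have distinct recorded next-state distributions (Section A.4).

For example, take $S'=s+\sigma(s)U$, with $U$ standard normal and $\sigma$ positive and nonconstant. This mechanism has no division into identical substeps satisfying Assumption 1. Its quantile functions at some pair of states cross, which (4) forbids.

## 4 Theoretical Analysis of Counterfactual Unfairness

Rank invariance is sufficient for SMDM to be exact, but SMDM only needs ranks to agree at pairs of states that an individual can actually reach. The local condition in Theorem 2 lets us treat this weaker requirement.

Fix two groups $z,z'$ and an action sequence. Suppose the recorded transition is $\Phi^{\circ m}$, with $\Phi$ regular and $m\ge2$, and that its coordinates have no atoms. Let $S_0^z=f_z(U_0)$ and $S_0^{z'}=f_{z'}(U_0)$ with $f_z,f_{z'}\in\mathcal H$. Here $U_0$ has full support and is independent of the transition noises, which are independent over time. Start (1) at the true value $\hat S_0=S_0^{z'}$.

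**Theorem 3 (Exactness of SMDM).** *Let $t\ge1$, and suppose $\hat S_k=S_k^{z'}$ almost surely for all $k\le t+1$. Let $\Sigma_t$ be the support of $(S_t^z,S_t^{z'})$.*

1. *If $\Sigma_t$ has an interior point, then $\Phi$ has the form (3) on the contexts $(z,a_t)$ and $(z',a_t)$.*
2. *If $M=1$ and $\Sigma_t$ has no interior point, then $S_t^{z'}$ is almost surely an increasing function of $S_t^z$ alone.*

In the second case, the single-stage mapping of [7], applied among individuals with the given action sequence, already recovers $S_t^{z'}$. So for scalar states, whenever the sequential correction is needed at one step, SMDM remains exact at the next only under (4).

Exactness is necessary for the guarantee that every policy on the preprocessed state is fair. The $z'$ component of that state is $\hat S_t$ in group $z$ and $S_t^{z'}$ in group $z'$. If these differ with positive probability, then thresholding some coordinate at some rational number gives an unfair rule.

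We next ask how much unfairness remains outside the linear class, and whether another method could remove it. Let $M=1$, and suppose that during an interval of length $\Delta$ the states under $z$ and $z'$ follow
$$dX_r=g(X_r)\,dr+dW_r,\qquad dY_r=\tilde g(Y_r)\,dr+dW_r,\qquad (X_0,Y_0)=(x,y). \tag{5}$$
The drifts are continuously differentiable with bounded derivatives. A smooth positive diffusion coefficient $\sigma$ can be removed by the change of scale $\int ds/\sigma(s)$, so (5) also covers such models when the transformed drifts satisfy this condition.

Consider a binary decision at the end of the interval. Condition on the histories under both attributes up to its start, and on any shared random seed. Every policy based on recorded states then reduces to a pair of Borel sets $E,E'$ of states to be treated, even a policy that knows the model and $(x,y)$. The least unfairness at conditional treatment probability $p$ is
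$$\mathcal U_\Delta(p)=\inf\Big\{\mathbb P\big(1_E(X_\Delta)\ne1_{E'}(Y_\Delta)\big):\ \mathbb P(X_\Delta\in E)=p\Big\}.$$
Let $\mathcal U^Q_\Delta(p)$ be the unfairness of quantile matching, in which $E$ and $E'$ are the half-lines below the $p$-quantiles of $X_\Delta$ and $Y_\Delta$. Write $\varphi$ and $\Gamma$ for the standard normal density and distribution function, and put $\mathcal I(p)=\varphi(\Gamma^{-1}(p))$.

**Theorem 4 (Unavoidable counterfactual unfairness).** *For every $(x,y)$ and every $p\in(0,1)$,*
$$\lim_{\Delta\to0}\frac{\mathcal U_\Delta(p)}{\Delta}=\lim_{\Delta\to0}\frac{\mathcal U^Q_\Delta(p)}{\Delta}=\frac{|\tilde g'(y)-g'(x)|}{\sqrt{6\pi}}\ \mathcal I(p).$$
*If the drifts are affine with slopes $-\theta$ and $-\tilde\theta$, then for every $\Delta>0$,*
$$\mathcal U_\Delta(\tfrac12)=\mathcal U^Q_\Delta(\tfrac12)=\frac{\arccos\rho}{\pi},\qquad \rho=\frac{\int_0^\Delta e^{-(\theta+\tilde\theta)r}dr}{\big(\int_0^\Delta e^{-2\theta r}dr\int_0^\Delta e^{-2\tilde\theta r}dr\big)^{1/2}} .$$

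The leading term vanishes at all $(x,y)$ exactly when the drifts are affine with a common slope, in agreement with Theorem 2. More training data cannot reduce this term, and no other decision rule improves on quantile matching to first order. More frequent recording does reduce it.

## 5 Application to a Benchmark Environment

CMDP 2 of [3], with its parameter $\delta=1$, is a Gaussian autoregression $S'=\lambda_cs+d_c+U$ whose slope $\lambda_c$ depends on the group and the action.

No rank invariant model with two or more identical regular substeps produces this kernel, even for one fixed action. In such a model $U$ would be shared by all $(c,s)$. Iterating (4) shows that $h_c(v+u)-h_c(v'+u)$ would not depend on $u$. Each $h_c$ would then be affine, and the slopes $\lambda_c$ would all equal $B^m$.

The same kernel does arise by recording Ornstein–Uhlenbeck processes at unit intervals, with rates $\theta=-\log\lambda_c$. Theorem 4 gives the following values for a decision with conditional treatment probability $1/2$.

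| Action | Slopes in the two groups | $\rho$ | Least possible unfairness |
|---|---|---|---|
| 0 | 0.2 and 0.5 | 0.973 | 0.074 |
| 1 | 0.5 and 0.8 | 0.991 | 0.042 |

If the transition is indivisible, as in the simulations of [3], the conditional median rule is exactly fair. The two environments generate identically distributed recorded data.

## 6 Conclusion

Rank invariance is much weaker than additive noise when a transition happens all at once. When noise also arrives between recordings, the difference shrinks to a change of scale and, for vector states, an explicit family of group products. Stationary dynamics with identical substeps must be linear on that scale, with the same persistence in all groups. The guarantees of [3] are conditional on rank invariance and are not contradicted by these results, which describe when that condition can hold.

**Limitations.** The classification requires a continuous state, full range, and intermediate states of the same dimension as the recorded one. It does not cover discrete scores or time averages. Theorem 4 concerns one decision in a scalar diffusion, conditional on the past, and does not bound the error that SMDM accumulates over many steps.

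**Directions for future research.** It would be useful to know whether approximate rank invariance forces a mechanism to be close to (3). The commutation property in Section 3 also suggests a specification test to run before preprocessing.

## Appendix A: Proofs of Theorems

### A.1 Results Used

Besides the Levi decomposition and Girsanov's theorem, we use the following facts.

- **Invariance of domain.** A continuous injection from an open subset of $\mathbb R^M$ to $\mathbb R^M$ is an open map.
- **Hilbert's fifth problem** (Gleason, Montgomery and Zippin [18]). A locally Euclidean topological group is a Lie group.
- **Lie's classification** [19, Section 4.1]. After conjugation by a homeomorphism, a continuous transitive action of a connected Lie group on $\mathbb R$ factors through a surjective Lie homomorphism onto one of three groups. These are the translations, the increasing affine maps, and $\widetilde{SL}_2(\mathbb R)$ acting on the universal cover of the projective line. Each is normalized by a reflection, so the homeomorphism may be taken increasing.
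- **Gaussian isoperimetry** [20]. Let $\gamma$ be the standard normal measure. If $E$ is a finite union of intervals, then $\sum_{v\in\partial E}\varphi(v)\ge\mathcal I(\gamma(E))$.
- **Borell's inequality** [21]. Let $V,V'$ be jointly normal, standard and nonnegatively correlated. Among sets of given Gaussian measures, $\mathbb P(V\in E,V'\in E')$ is maximized by two left half-lines.

### A.2 Two Lemmas

**Lemma A1.** *Under Assumption 1, the following are equivalent.*

- *(a) $\Phi$ is rank invariant on $I$.*
- *(b) For all $i,w,w'$, the sign of $\Phi^c_w(s)_i-\Phi^c_{w'}(s)_i$ is the same for all $c$ and $s\in I_c$.*
- *(c) There are a continuous surjection $\xi:\Omega\to\mathbb R^M$ and maps $F^c_s\in\mathcal H$, continuous in $s$, such that $\Phi^c_w(s)=F^c_s(\xi(w))$ for all $w$, $c$ and $s\in I_c$.*

*Proof.* Assume (a). Fix $i$ and two pairs $(c,s)$ and $(c',s')$. Put $A(w)=\Phi_w^c(s)_i$ and $A'(w)=\Phi_w^{c'}(s')_i$. Both functions are continuous and onto $\mathbb R$. They induce the same strict order on a set $\Omega_0$ of probability one, which is dense.

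If $A(w)<A(w')$, choose $w_1,w_2\in\Omega_0$ with $A(w)<A(w_1)<A(w_2)<A(w')$. Approximating $w$ and $w'$ from $\Omega_0$ gives
$$A'(w)\le A'(w_1)<A'(w_2)\le A'(w').$$
Exchanging $A$ and $A'$ proves (b).

Assume (b). Fix $c_0$ and $s_0\in I_{c_0}$, and put $\xi(w)=\Phi_w^{c_0}(s_0)$. The assignment $\xi(w)_i\mapsto\Phi^c_w(s)_i$ is well defined, strictly increasing and onto. This defines $F_s^c\in\mathcal H$, which is pointwise continuous in $s$. Finally, (c) implies (a) with $U=\xi(W)$. ∎

**Lemma A2.** *Let $G$ be a subgroup of $\mathcal H$ such that $T\mapsto T(0)$ is a homeomorphism from $G$ onto $\mathbb R^M$. Then $G$ is conjugate in $\mathcal H$ to $\{u\mapsto x*u: x\in\mathbb R^M\}$ for some admissible $\Lambda$.*

*Proof.* By Hilbert's fifth problem, $G$ is a connected Lie group. It acts transitively on $\mathbb R^M$, and only its identity fixes a point. Its action on each coordinate line is transitive, so Lie's classification applies to each coordinate.

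Suppose some coordinate is of the third type. By the Levi decomposition, the Lie algebra of $G$ contains a subalgebra $\mathfrak s\cong\mathfrak{sl}_2(\mathbb R)$. Let $X\in\mathfrak s$ correspond to $\operatorname{diag}(1,-1)$. Since $\mathfrak s$ is simple, in each coordinate it maps either to zero or isomorphically onto $\mathfrak{sl}_2(\mathbb R)$.

In the latter case the image of $X$ has adjoint eigenvalues $0,\pm2$, so it has a real eigenline. Its flow fixes that line and each of its lifts. Thus the flow $\exp(tX)$ has a fixed point in every coordinate, and hence in $\mathbb R^M$. This is a contradiction.

After conjugation we therefore have $T(u)=T(0)+D(T)u$, where $D$ is a continuous homomorphism into the positive diagonal matrices. Let $J$ be the set of indices $j$ with $D_j\not\equiv1$. For $j\in J$, the kernel of $D_j$ is a proper closed subgroup of a connected group, so it is nowhere dense. Hence some $T_*$ has $D_j(T_*)\ne1$ for all $j\in J$. Shift the coordinates in $J$ so that $T_*$ fixes their origins.

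For any $T\in G$, direct calculation shows that $T_*TT_*^{-1}T^{-1}$ translates coordinate $j\in J$ by $(D_j(T_*)-1)T(0)_j$ and fixes the other coordinates. By transitivity, $G$ contains every translation supported on $J$.

Let $T_x$ be the element of $G$ with $T_x(0)=x$. It follows that $D(T_x)$ depends only on the coordinates of $x$ outside $J$. These coordinates add under composition, so $\log D(T_x)$ is a continuous additive function of them. Thus $D_i(T_x)=e^{(\Lambda x)_i}$, where the rows of $\Lambda$ vanish outside $J$ and its columns vanish on $J$. ∎

### A.3 Proof of Theorem 1

Sufficiency holds because $u\mapsto h_c^{-1}(\nu_c(s)*u)$ belongs to $\mathcal H$.

For necessity, write $v$ and $w$ for the noises of $\Phi$ and $\Psi$. We prove the stronger pair of identities
$$h_c(\Psi^c_w(x))=\mu_c(x)*\xi(w),\qquad \mu_c(\Phi^c_v(s))=\nu_c(s)*\zeta(v), \tag{6}$$
for all $x\in\mathbb R^M$ and $s\in I_c$. Here each $\mu_c$ is a homeomorphism of $\mathbb R^M$, and $\xi$ is a continuous surjection. Equation (2) then follows with $U=\zeta(v)*\xi(w)$.

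*Step 1: the second stage is globally rank invariant.* For each $c$, the sets $\Phi_v^c(I_c)$ are open by invariance of domain. As $v$ varies, they cover $\mathbb R^M$ by Assumption 1.

Fix $i,w,w'$. Apply Lemma A1(b) to $\Psi\circ\Phi$ with the noises $(v,w)$ and $(v,w')$. It shows that the sign of $\Psi^c_w(x)_i-\Psi^c_{w'}(x)_i$ is constant for $x\in\Phi^c_v(I_c)$, with a value that does not depend on $c$. The sign is therefore locally constant in $x$, hence constant, and it is the same for all $c$. Lemma A1 now gives
$$\Psi^c_w(x)=K^c_x(\xi(w)),\qquad \Psi^c_w(\Phi^c_v(s))=F^c_s(\phi(v,w)),$$
with $K_x^c,F_s^c\in\mathcal H$.

*Step 2: construction of a group.* The map $(F^c_s)^{-1}K^c_{\Phi^c_v(s)}$ sends $\xi(w)$ to $\phi(v,w)$. Since $\xi$ is onto, this map depends only on $v$. Call it $P_v$, so that
$$K^c_{\Phi^c_v(s)}=F^c_sP_v\qquad(s\in I_c). \tag{7}$$
Let $\mathcal P$ be the set of all $P_v$, and let $G=\{T\in\mathcal H:T\mathcal P=\mathcal P\}$, which is a group. By (7) and full range, $\{K^c_x:x\in\mathbb R^M\}=F_s^c\mathcal P$ for each $s\in I_c$. Choose $s_c\in I_c$ and put $h_c=(F^c_{s_c})^{-1}$. Then
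$$h_cF^c_s\in G,\qquad \{h_cK^c_x:x\in\mathbb R^M\}=\mathcal P .$$

For $x$ in the open set $\Phi^c_v(I_c)$, the coset $Gh_cK^c_x$ equals $GP_v$. By connectedness this coset does not depend on $x$, so $\mathcal P=GP_*$ for some $P_*\in\mathcal P$. Replace $K_x^c$, $P_v$ and $\xi$ by $K^c_xP_*^{-1}$, $P_vP_*^{-1}$ and $P_*\circ\xi$. This preserves (7) and the representation of $\Psi$, and it makes $\mathcal P=G$. The map $x\mapsto T^c_x:=h_cK^c_x$ is now continuous and onto $G$.

*Step 3: identification of the group.* For $u=\xi(w)$, define
$$e_u(x)=T^c_x(u)=h_c(\Psi^c_w(x)).$$
This map is continuous and injective, hence open, and its range is the orbit $Gu$. All orbits are therefore open, so there is only one, and $e_0$ is a homeomorphism of $\mathbb R^M$. Evaluation at $0$ is thus a bijection from $G$ to $\mathbb R^M$, with continuous inverse $y\mapsto T^c_{e_0^{-1}(y)}$.

Lemma A2 provides $\vartheta\in\mathcal H$ that conjugates $G$ to the left multiplications of a product $*$. Let the conjugates of $T_x^c$, $h_cF_s^c$ and $P_v$ be multiplication by $\mu_c(x)$, $\nu_c(s)$ and $\zeta(v)$, respectively. Each $\mu_c$ is a homeomorphism because $x\mapsto T_x^c$ is one. Replace $h_c$ by $\vartheta h_c$ and $\xi$ by $\vartheta\circ\xi$. The representation of $\Psi$ and equation (7) become (6). ∎

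### A.4 Proofs of Theorem 2 and Remark 1

*Statement 3 implies statement 2.* Iterating (3), the state $S'$ after $m$ substeps satisfies
$$h_c(S')=\big[b_c*\alpha(b_c)*\cdots*\alpha^{m-1}(b_c)*\alpha^m(h_c(s))\big]*\big[\alpha^{m-1}(\xi(w_1))*\cdots*\xi(w_m)\big].$$
This has the form (2). Statement 2 clearly implies statement 1.

*Statement 1 implies statement 3.* Apply (6) with first stage $\Phi^{\circ(m-1)}$ and second stage $\Phi$. Express states on the scale $h_c$, and rename $\mu_c\circ h_c^{-1}$ as $\mu_c$. Every substep is then $x\mapsto\mu_c(x)*\xi(w)$.

Freeze the first $m-2$ noises, and let $y$ be the value of $\mu_c$ at the state reached after $m-2$ substeps from $s$. The map $s\mapsto y$ is continuous and injective, so it carries $I_c$ onto an open set $O_c$. The second identity in (6) becomes
$$\mu_c(y*\xi(w))=\nu_c(s)*\zeta(w).$$
Choose $w_0$ with $\xi(w_0)=0$. Taking inverses in the group,
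$$\mu_c(y)^{-1}*\mu_c(y*\xi(w))=\zeta(w_0)^{-1}*\zeta(w).$$
The left side depends on $w$ only through $\xi(w)$, and the right side does not depend on $(c,y)$. Hence one map $\alpha$ satisfies
$$\mu_c(y*u)=\mu_c(y)*\alpha(u)\qquad\text{for all } c,\ y\in O_c,\ u\in\mathbb R^M. \tag{8}$$

Fix $y\in O_c$. If $y*x\in O_c$, applying (8) to $y*x*u$ in two ways gives $\alpha(x*u)=\alpha(x)*\alpha(u)$ for all $u$. The set of $x$ with this property is closed under products and contains a neighbourhood of $0$. Since the group is connected, this set is the whole group.

Thus $\alpha$ is a homomorphism, and by (8) it is a homeomorphism. Equation (8) also gives $\mu_c(x)=b_c*\alpha(x)$ with $b_c=\mu_c(y)*\alpha(y)^{-1}$. This proves (3).

*A stationary distribution forces $\Lambda=0$.* Suppose $\Lambda\ne0$. Let $J$ index its nonzero rows, let $\mathbb R^J$ be the subgroup of vectors supported on $J$, and put $D(x)=\operatorname{diag}(e^{(\Lambda x)_j})_{j\in J}$. On $\mathbb R^J$ the product is addition, and $x*n*x^{-1}=D(x)n$ for $n\in\mathbb R^J$. The quotient by $\mathbb R^J$ is abelian, and the vectors $D(x)n-n$ generate $\mathbb R^J$. So $\mathbb R^J$ is the commutator subgroup.

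Consequently $\alpha$ restricts to an invertible linear map $A$ of $\mathbb R^J$, and $AD(x)A^{-1}=D(\alpha(x))$. Comparing eigenvalues gives $\|\Lambda\alpha(x)\|_2=\|\Lambda x\|_2$. Both $\Lambda$ and $\Lambda\circ\alpha$ are homomorphisms into $(\mathbb R^M,+)$. It follows that $\Lambda\alpha(x)=O\Lambda x$ for an orthogonal map $O$ of the range $\mathcal L$ of $\Lambda$.

Under one substep, $Y=\Lambda h_c(S)$ moves to $\Lambda b_c+OY+\Lambda\xi(W)$. Suppose $Y$ is stationary with characteristic function $\chi$. Then
$$|\chi(t)|=|\chi(O^\top t)|\,\big|\mathbb E e^{i\langle t,\Lambda\xi(W)\rangle}\big|\qquad(t\in\mathcal L).$$
The last factor is less than one for $t\ne0$, because $\Lambda\xi(W)$ has full support in $\mathcal L$. Maximizing over any sphere centred at $0$ shows that $\chi$ vanishes on that sphere. This contradicts continuity at $0$.

Hence $\Lambda=0$, which also holds automatically when $M=1$. The continuous automorphism $\alpha$ is then an invertible matrix $B$. ∎

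*Proof of Remark 1.* By Lemma A1, the recorded transition is $F_s^c(\phi(v,w))$, where $v$ is the first noise and $w$ collects the others. Full range of the later substeps makes $\phi(v,\cdot)$ onto. If $\Phi_v^c(s)=\Phi_v^c(s')$, then $F^c_s$ and $F^c_{s'}$ agree on the range of $\phi(v,\cdot)$, so they are equal. The two states then have the same recorded next-state distribution, and $s=s'$. ∎

### A.5 Proof of Theorem 3

The recorded transition law is weakly continuous in $s$, and its marginal distribution functions are continuous and strictly increasing. Hence $Q_{c,s}$ and $Q^{-1}_{c,s}$ are jointly continuous in $s$ and their argument.

*Part 1.* Let $\Theta=\Phi^{\circ m}$, $c=(z,a_t)$ and $c'=(z',a_t)$. Exactness at times $t$ and $t+1$ gives
$$Q^{-1}_{c,s}\big(\Theta^c_w(s)\big)=Q^{-1}_{c',s'}\big(\Theta^{c'}_w(s')\big)$$
for almost every pair of states $(s,s')$ and noise $w$. By independence and continuity, this holds on all of $\Sigma_t\times\Omega^m$.

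If $\Sigma_t$ has an interior point, it contains a product $I_c\times I_{c'}$ of nonempty open sets. On this product both sides depend only on $w$. Taking their common value as $U$ shows that $\Theta$ is rank invariant on $(I_c,I_{c'})$, and Theorem 2 applies.

*Part 2.* For $1\le k\le t$, exactness gives $S_k^{z'}=T_\pi(S^z_k)$, where $\pi=(s,s')$ is the preceding pair of states and
$$T_\pi=Q_{(z',a_{k-1}),s'}\circ Q^{-1}_{(z,a_{k-1}),s}.$$
Given $\pi$, the state $S^z_k$ has full support. So $\Sigma_k$ is the closure of the image of $\Sigma_{k-1}\times\mathbb R$ under the continuous map $(\pi,x)\mapsto(x,T_\pi(x))$. Since $\Sigma_0$ is the graph of a homeomorphism, each of these sets is connected.

Take $k=t$, and suppose $T_\pi\ne T_{\pi'}$ for some $\pi,\pi'\in\Sigma_{t-1}$. One graph lies strictly below the other over some open interval. Because $\Sigma_{t-1}$ is connected, the intermediate value theorem places the open region between the graphs inside $\Sigma_t$. Therefore, if $\Sigma_t$ has no interior point, all the maps $T_\pi$ coincide. ∎

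### A.6 Proof of Theorem 4

Put $\kappa=\tilde g'(y)-g'(x)$ and $k=\kappa/\sqrt{12}$. The claimed limit equals $|k|\sqrt{2/\pi}\,\mathcal I(p)$. Throughout, $\Delta$ is small and constants $C$ do not depend on it.

*Step 1: expansion in the path of $X$.* Let $\omega_r=(X_{r\Delta}-x)/\sqrt\Delta$ for $r\in[0,1]$, and let $V=\omega_1$. By Girsanov's theorem and Itô's formula, the law of $\omega$ has density
$$L_\Delta(\omega)=\exp\Big\{\int_x^{x+\sqrt\Delta V}g(u)\,du-\frac\Delta2\int_0^1(g'+g^2)(x+\sqrt\Delta\,\omega_r)\,dr\Big\}$$
with respect to Wiener measure. Thus $L_\Delta\to1$ uniformly on bounded sets of paths, and $L_\Delta\,\varphi(V)\le C$. By Scheffé's lemma, the law of $V$ tends to $\gamma$ in total variation.

The difference $D_r=Y_{r\Delta}-X_{r\Delta}$ solves
$$\dot D_r=\Delta\{\tilde g(X_{r\Delta}+D_r)-g(X_{r\Delta})\},\qquad D_0=y-x,$$
so it is a function of $\omega$. The derivative of $D_1$ in the direction of a path $e$ is $\Delta^{3/2}\int_0^1 j_\Delta(r,\omega)e_r\,dr$, where
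$$j_\Delta(r,\omega)=\{\tilde g'(Y_{r\Delta})-g'(X_{r\Delta})\}\exp\Big(\Delta\int_r^1\tilde g'(Y_{q\Delta})\,dq\Big).$$
This kernel is uniformly bounded. It tends to $\kappa$ uniformly in $r$ and on bounded sets of paths.

Let $D_1(0)$ be the value of $D_1$ at the zero path, and define
$$V'=\frac{Y_\Delta-x-D_1(0)}{\sqrt\Delta\,(1+\kappa\Delta/2)},\qquad H=\frac{V'-V}{\Delta}=\frac{\Delta^{-3/2}\{D_1(\omega)-D_1(0)\}-\kappa V/2}{1+\kappa\Delta/2}.$$
Since $V$ and $V'$ are increasing affine functions of $X_\Delta$ and $Y_\Delta$, we may state the decision problem in terms of them.

Put $N=\sqrt{12}\,(\int_0^1\omega_r\,dr-V/2)$ and $e_r=\sqrt3\,r(1-r)$. Integrating the derivative of $D_1$ along the segment from $0$ to $\omega$, and using $e_1=0$ and $\int_0^1e_r\,dr=1/\sqrt{12}$, we obtain
$$|H|\le C\|\omega\|_\infty,\qquad H\to kN,\qquad \partial_eH\to k. \tag{9}$$
Both limits are uniform on bounded sets.

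The paths $r\mapsto r$ and $e$ are orthonormal in the Cameron–Martin space, and their Wiener integrals are $V$ and $N$. Under Wiener measure we can therefore write $\omega_r=Vr+Ne_r+\omega^\perp_r$, where $V,N,\omega^\perp$ are independent and $V,N$ are standard normal.

*Step 2: the upper bound.* Let $v_\Delta$ be the $p$-quantile of $V$, so that $v_\Delta\to\Gamma^{-1}(p)$. Let $\mathbb E^\circ$ integrate over the Brownian bridge $\omega^\circ_r=\omega_r-Vr$. Substituting $V=v_\Delta+\Delta q$ gives
$$\Delta^{-1}\mathbb P(V\le v_\Delta<V')=\mathbb E^\circ\int_{-\infty}^0 1\{q+H>0\}\,L_\Delta\,\varphi(v_\Delta+\Delta q)\,dq .$$
By (9), the indicator forces $|q|\le C(1+\Delta|q|+\|\omega^\circ\|_\infty)$, and hence $|q|\le 2C(1+\|\omega^\circ\|_\infty)$. Dominated convergence gives the limit
$$\mathcal I(p)\,\mathbb E^\circ(kN)_+=|k|\,\mathcal I(p)/\sqrt{2\pi}.$$

The same argument gives the same limit for $\Delta^{-1}\mathbb P(V'\le v_\Delta<V)$. Subtracting the two, $\mathbb P(V'\le v_\Delta)=p+o(\Delta)$. Moving the threshold for $V'$ to its own $p$-quantile therefore changes that decision with probability $o(\Delta)$. Adding the two limits proves the formula for $\mathcal U^Q_\Delta$.

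Since $\mathcal U_\Delta\le\mathcal U_\Delta^Q$, it remains to prove the lower bound when $k\ne0$. We may restrict to pairs $E,E'$, depending on $\Delta$, whose unfairness is $O(\Delta)$. For these pairs $\gamma(E)\to p$.

*Step 3: reduction to a Gaussian integral.* Fix $R$ so large that $\tau:=2\Gamma(-R)<\min(p,1-p)$. Let $c_R>0$ be the Wiener probability that $\|\omega^\perp\|_\infty\le R$.

Hold $V$ and $\omega^\perp$ fixed, with $|V|\le R$ and $\|\omega^\perp\|_\infty\le R$. By (9), the map $N\mapsto H/k$ on $[-R-1,R+1]$ tends to the identity in $C^1$, uniformly in the fixed values. For small $\Delta$ it is a diffeomorphism whose range contains $[-R,R]$. Changing variables shows that the law of $(V,H/k)$ dominates
$$(1-o(1))\,c_R\,\varphi(v)\varphi(n)\,dv\,dn\quad\text{on }[-R,R]^2 .$$
Put $\epsilon=|k|\Delta$. By symmetry in $n$, the unfairness is at least $(1-o(1))c_R\,\mathcal J$, where
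$$\mathcal J=\int_{-R}^R\int_{-R}^R|1_E(v)-1_{E'}(v+\epsilon n)|\,\varphi(n)\varphi(v)\,dn\,dv .$$
In particular, $\mathcal J\to0$.

*Step 4: isoperimetry.* Since $\mathcal J\to0$ and $\tau<\min(p,1-p)$, neither $E'$ nor its complement is a null set for small $\Delta$. So
$$\eta(v)=\int_{\mathbb R}1_{E'}(v+\epsilon n)\varphi(n)\,dn$$
is smooth with values in $(0,1)$. Its derivative satisfies $\epsilon\eta'(v)=\int1_{E'}(v+\epsilon n)\,n\varphi(n)\,dn$. Among sets of given Gaussian measure, half-lines maximize the absolute value of this integral, so $\epsilon|\eta'|\le\mathcal I(\eta)$. This is the reverse isoperimetric bound of [22]. It says that $\psi=\Gamma^{-1}\circ\eta$ satisfies $|\psi'|\le1/\epsilon$.

Put $\ell(b)=(\Gamma(-|b|)-\tau)_+$. The inner integral in $\mathcal J$ is at least
$$\big(|1_E(v)-\eta(v)|-\tau\big)_+\ \ge\ \ell(\psi(v)). \tag{10}$$
Let $E_b=\{v\in(-R,R):\psi(v)>b\}$. At points of $(-R,R)$ where $E$ and $E_b$ disagree, the left side of (10) is at least $\ell(b)$. If $\ell(b)>0$, these points have Gaussian measure at most $\mathcal J/\ell(b)$, which tends to $0$. Hence $\limsup|\gamma(E_b)-p|\le\tau$ for each such $b$.

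By (10), the bound on $\psi'$, and the area formula,
$$\frac{\mathcal J}{\epsilon}\ge\int_{-R}^R\ell(\psi(v))\,|\psi'(v)|\,\varphi(v)\,dv=\int\ell(b)\sum_{|v|<R,\ \psi(v)=b}\varphi(v)\,db .$$
When the sum is finite, it has finitely many terms. The set $E_b$ is then a finite union of intervals whose endpoints lie in this level set or at $\pm R$. Gaussian isoperimetry bounds the sum below by $\mathcal I(\gamma(E_b))-2\varphi(R)$, and this bound is trivial when the sum is infinite. Fatou's lemma gives
$$\liminf_{\Delta\to0}\frac{\mathcal J}{\epsilon}\ge\Big(\min_{|q-p|\le\tau}\mathcal I(q)-2\varphi(R)\Big)\int\ell(b)\,db .$$
As $R\to\infty$, we have $c_R\to1$, $\tau\to0$, and $\int\ell\to\int\Gamma(-|b|)\,db=\sqrt{2/\pi}$. This proves the lower bound.

*Step 5: affine drifts.* Now $X_\Delta$ and $Y_\Delta$ are jointly normal, with correlation $\rho>0$ by the Itô isometry. Standardize them. By Borell's inequality, replacing $E$ and $E'$ by left half-lines of the same measures does not increase the unfairness.

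For $p=1/2$ this makes $E=(-\infty,0]$. The best predictor of the sign of $X_\Delta$ from $Y_\Delta$ is the sign of $Y_\Delta$, which is the quantile matching rule. The two signs differ with probability $\arccos(\rho)/\pi$. ∎
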